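# Order-Optimal Causal Transmission Scheduling for Asynchronous Federated Learning with I.I.D. Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast asynchronous federated learning (FL) can be when only $W$ of $U$ devices may use the uplink in each round. We assume a smooth loss in unrestricted dimension, a common data distribution, one stochastic gradient per sample in its round of arrival, and a reliable downlink. We propose fresh-backlog scheduling (FBS), which knows the constants of the loss class and a target error $\varepsilon$, but nothing about future arrivals or channels. Suppose that link outages are known at scheduling time. Then, on every arrival and channel sequence, no scheduler and first-order learner can guarantee error $\varepsilon/C$ before FBS guarantees $\varepsilon$, where $C$ is a universal constant. The rival scheduler may know the future and inspect every gradient. The result holds for convex and nonconvex losses, and for strongly convex losses if the rival's smoothness constant is multiplied by $C$. Under unpredictable packet errors, a variant matches any rival's success probability up to $2\delta$, at a cost polynomial in $1/\delta$ and, for strongly convex losses, logarithmic in $1/\varepsilon$. For reliable links and constant arrival rates, we give the optimal training time up to constant factors. With unit rates, the uplink constraint costs at most a factor $O(\sqrt{U/W})$. With unequal rates, scheduling by total backlog can lose a factor $\Omega(U^{1/6})$, whichever learner is used.

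## I. Introduction

In wireless FL, an access point (AP) trains a model on data that keeps arriving at many devices. A single broadcast reaches all the devices, but the shared uplink admits only a few at a time. Asynchronous FL lets the others continue computing. Their work loses value as the central model moves, so each scheduling decision affects what will be worth uploading later.

Lee and Lee [1] formulated this scheduling problem with stochastic data arrivals and time-varying channels. They measure learning by an *effectivity score*, which rewards delivered samples and penalizes waiting ones, and they schedule the devices with the largest expected deliverable backlog. In their experiments, five uploads per round among 25 devices come close to an ideal benchmark in which all devices upload. Other policies for asynchronous or streaming FL are studied in [2], [3]. These works optimize proxies for learning. They leave open which policy minimizes the learning error itself, and how much of the gap to the ideal benchmark is unavoidable.

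Lower bounds on the learning error are known when no uplink has to be allocated. The graph oracle model [4] fixes the flow of information in advance. When all devices communicate periodically, the convex rate is determined up to logarithmic factors in [5], whose authors do not expect their strongly convex bound to be tight. Optimal methods are known for fixed [6] and arbitrarily varying [7] computation speeds with free communication. Fixed networks with given link bandwidths are treated in [8]. On a shared fading uplink, the flow of information must instead be chosen online, and a missed channel opportunity may never return. Table I summarizes the comparison.

**Table I. Comparison with related works (√: considered, ×: not considered)**

| | Uplink scheduling | Varying arrivals or speeds | Lower bound over learners |
|---|---|---|---|
| [1], [3] | √ | √ | × |
| [4], [5] | × | × | √ |
| [7] | × | √ | √ |
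| This work | √ | √ | √ |

In this paper, we optimize over schedulers and learners jointly, in the model of Section II. To our knowledge, this gives the first policy for a shared uplink that is order-optimal in learning error on every arrival and channel sequence. Our results are as follows.

- When outages are known at scheduling time, FBS is optimal up to universal constants against clairvoyant rivals (Theorem 1). For strongly convex losses, the constants affect both the error and the condition number.
- When uploads fail unpredictably, a variant called FBS-PE matches every rival's success probability up to $2\delta$ (Theorem 2). It loses powers of $\delta$, and logarithmic factors for strongly convex losses.
- For reliable links and constant arrival rates, we find the order of the optimal training time (Theorem 3). We also show that the rule of [1] can be polynomially slower.

The main step is a pathwise comparison between FBS and every other schedule, valid for any nondecreasing sequence of batch sizes. We combine it with hard losses on which no learner can do much better than the information flow of its schedule allows. For strongly convex losses, one hard loss must enforce all the geometrically growing batch sizes in order.

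Several ingredients come from earlier work. Waiting for a batch of fresh gradients is the idea behind wait-and-collect [4] and Rennala SGD [6]. Part of our counting adapts the analysis of greedy online matching [9]. The hard losses build on smoothed maxima [4], [10], and on the chains, noisy gates, random rotations and soft projections of [11], [12].

Section II describes the network, and Section III formulates the problem. Section IV develops the two algorithms. Section V studies the training time in stationary networks, and Section VI concludes. Throughout, $c$ and $C$ denote positive universal constants, which we do not optimize.

## II. Wireless Distributed Learning Network with Asynchronous FL

### A. Learning Model

An *instance* consists of an $L$-smooth loss $l:\mathbb R^d\to\mathbb R$ and an oracle $g$ satisfying

$$\mathbb E_\xi\, g(w,\xi)=\nabla l(w),\qquad \mathbb E_\xi\|g(w,\xi)-\nabla l(w)\|^2\le\sigma^2,$$

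where $\sigma>0$ and $d$ is arbitrary. The samples $\xi$ are i.i.d. across devices and rounds. We consider three classes.

- **Strongly convex:** $l$ is $\mu$-strongly convex and its minimizer satisfies $\|w^*\|\le B$. We write $\kappa=L/\mu$ and $\varepsilon_0=\mu B^2$.
- **Convex:** $l$ is convex and has a minimizer with $\|w^*\|\le B$. We write $\varepsilon_0=LB^2$.
- **Nonconvex:** $l(0)-\inf l\le\Delta$. We write $\varepsilon_0=L\Delta$.

The *error* of a point $w$ is $l(w)-l(w^*)$ in the first two classes and $\|\nabla l(w)\|^2$ in the third. The target error is $\varepsilon\in(0,\varepsilon_0]$.

### B. Asynchronous FL Procedure

A *network* is specified by $U$, $W$, and arbitrary arrays $m_u^t\in\{0,1,2,\dots\}$ and $p_u^t\in[0,1]$. Round $t=1,2,\dots$ has three phases.

1. The AP broadcasts to all devices without error.
2. Device $u$ receives $m_u^t$ samples. It may query the oracle once with each, sequentially and at points of its choice. Samples are not kept for later queries.
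3. The AP sees $(p_u^t)_u$ and schedules at most $W$ devices. Each scheduled upload succeeds independently with probability $p_u^t$, and successes are acknowledged.

We say that *outages are known* if every $p_u^t$ is 0 or 1, and we then call $u$ *connected* when $p_u^t=1$. As in [1], devices may send short reports before scheduling. Here they do so after the local computation. Since the arrays are arbitrary, our results apply to each realization of arrival and fading processes that are independent of the data.

### C. Base Learning Methods

Our scheduler drives a standard minibatch method with $N$ steps. Step $j\in\{0,\dots,N-1\}$ averages at least $b_j$ gradients taken at one query point. Table II gives the parameters, where

$$H=\lceil 8\sqrt\kappa\,\rceil,\qquad I=\lfloor\log_4(\mu B^2/\varepsilon)\rfloor+1 .$$

**Table II. Base methods**

| Class | Method | $N$ | $b_j$ |
|---|---|---|---|
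| Strongly convex | Accelerated SGD, restarted every $H$ steps | $HI$ | $\lceil 16H\sigma^2 4^{\lfloor j/H\rfloor}/(L\mu B^2)\rceil$ |
| Convex | Accelerated SGD | $\lceil\sqrt{3LB^2/\varepsilon}\,\rceil$ | $\lceil\sigma^2N^3/(L^2B^2)\rceil$ |
| Nonconvex | SGD | $\lceil 3L\Delta/\varepsilon\rceil$ | $\lceil\sigma^2N/(L\Delta)\rceil$ |

The following guarantee is standard (see [13] for restarts).

**Lemma 1.** *Each base method has expected error at most $\varepsilon$ on its class.*

*Proof:* See Appendix A. ∎

## III. Problem Formulation

We compare our algorithms with rivals whose messages may have any size. Let $\mathcal S^t$ be the set of samples that arrived at some device no later than its last successful upload in rounds $1,\dots,t$, with $\mathcal S^0=\emptyset$. The *predecessors* of a sample arriving at device $u$ in round $t$ are the earlier samples of $u$ and the samples in $\mathcal S^{t-1}$. This relation is transitive. We treat the AP's output after round $t$ as a further element, whose predecessors are $\mathcal S^t$.

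**Definition 1.** A *scheme* with horizon $T$ consists of a controller and a learner, specified for every dimension $d$.

The controller sees the instance, all samples and gradients, the shared random seed, and the whole arrays $(m_u^t)$ and $(p_u^t)$. It does not see the outcome of an upload before it is made. It chooses the schedule and may send control messages to anyone. These messages, together with the record of successful uploads, take values in a finite set whose size does not depend on $d$.

Each query of the learner, and its output after round $T$, is a measurable function of the seed, the control information so far, and the oracle answers at its predecessors.

This definition allows local steps, stale gradients, arbitrary aggregation rules, and scheduling based on the gradients. We seek a causal policy that competes with every scheme.

To measure the information flow of a schedule, fix a *profile* $\beta_0,\beta_1,\dots$ of positive integers.

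**Definition 2.** The *level* $\operatorname{lev}(v)$ of a sample or output $v$ is, recursively, the least $i\ge0$ such that fewer than $\beta_i$ predecessors of $v$ have level at least $i$. The *depth* $D^t$ is the level of the output after round $t$.

Enlarging the set of predecessors cannot lower the level. Hence every predecessor of $v$ has level at most $i=\operatorname{lev}(v)$, and fewer than $\beta_i$ of them have level exactly $i$.

## IV. Fresh-Backlog Scheduling

### A. FBS: Scheduling with Known Outages

Every node keeps a state of the base method, a step counter, and an accumulator holding a sum of gradients. The counter and the number of accumulated gradients are $J$ and $n_0$ at the AP, and $j_u$ and $n_u$ at device $u$. A device is *ahead* if $j_u>J$ and *finished* if $j_u=N$. Its *fresh backlog* is

$$y_u=j_u-J+n_u/b_{j_u},\tag{1}$$

with $y_u=N-J$ if it is finished. This is the progress, in steps, that the device can offer to the AP.

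> **Algorithm 1: FBS**
>
> All nodes start in the initial state, with counter 0 and an empty accumulator. In each round:
>
> 1. If $J$ changed in the previous round, each device with $j_u\le J$ copies the AP's state and counter and empties its accumulator.
> 2. For each arriving sample, an unfinished device adds a gradient at its query point to its accumulator. Whenever $n_u$ reaches $b_{j_u}$, it takes a step, increments $j_u$, and empties the accumulator.
> 3. The devices report $y_u$. The AP schedules the $W$ connected devices with the largest $y_u$, or all of them if there are fewer.
> 4. A scheduled device that is ahead sends its state and counter. Any other scheduled device sends its accumulator, and empties it if the upload succeeds.
> 5. If states were received, the AP copies one with the largest counter. Otherwise it adds the received accumulators to its own and, if $n_0\ge b_J$, takes a step and increments $J$. Whenever $J$ changes, the AP empties its accumulator.
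>
> FBS *finishes* when $J=N$.

Every device with $j_u=J$ holds the AP's state. Moreover, the choice of samples for each step does not depend on their values. The final state is therefore that of an ordinary run of the base method, and Lemma 1 applies. Each upload has $O(d)$ entries, and the finishing time does not depend on the instance.

**Theorem 1.** *There is a universal constant $C$ with the following property. Fix a class, a target $\varepsilon\le\varepsilon_0$, a network with known outages, and a horizon $T$.*

1. *If FBS finishes by round $T$, its expected error is at most $\varepsilon$ on every instance of the class.*
2. *Otherwise, every scheme with horizon $T$ has, on some instance, error at least $\varepsilon/C$ with probability at least $3/4$. For convex and nonconvex losses, this instance belongs to the same class. For strongly convex losses, it belongs to the class with $L$ replaced by $CL$.*

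*Proof:* See Appendix D. ∎

The proof rests on two lemmas. Let $J^t$ be the AP's counter after round $t$. For a set $S$ of devices, define

$$\Psi^t(S)=\max_{u\in S}y_u+\min\Big\{1,\sum_{u\in S}y_u\Big\},\qquad \Psi^t(\emptyset)=0,\tag{2}$$

using the fresh backlogs in Step 3 of round $t$.

**Lemma 2.** *Let $b_0\le\dots\le b_{N-1}$ be any batch sizes, and suppose that*

$$\beta_i\ge 3b_j-2\quad\text{whenever } j\le\min\{\lceil i/2\rceil,N-1\}.\tag{3}$$

*Run Algorithm 1, with any choices in Step 3, alongside a rival on the same arrivals. Let $\mathcal D^t$ be the set of devices whose uploads reach the rival in round $t$, and let $D^T$ be the rival's depth. Suppose that $J^T<N$.*

*(a) If no $\mathcal D^t$ with $t\le T$ contains a device that is finished at that time, then $D^T\le 2J^T+2\sum_{t\le T}\Psi^t(\mathcal D^t)$.*

*(b) If outages are known and Step 3 is that of FBS, then $D^T\le 2J^T$.*

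*Proof:* See Appendix B. ∎

Thus, with known outages, foresight is worth at most a factor of two in the number of steps and three in the batch sizes. The next lemma turns small depth into large error.

**Lemma 3.** *Fix a network, a scheme with horizon $T$, a profile, an integer $K\ge1$, and $\delta>0$.*

*(a) Let $M\ge1$ be an integer, let $\mu,h>0$, and put $h_i=2^{-i/(2M)}h$. Suppose that*

$$576M^2\mu^2h_i^2\beta_i\le\sigma^2\quad\text{for all } i<2K \text{ with }\beta_i\ge2.\tag{4}$$

*Then there is a $\mu$-strongly convex, $66M^2\mu$-smooth instance with $\|w^*\|\le3\sqrt M h$ and noise level $\sigma$ on which, with probability at least $1-\delta$, either $D^T\ge2K$ or the error is at least $\mu Mh^24^{-K/M}/8$.*

*(b) Suppose that all $\beta_i$ equal $\beta$, where $\beta=1$ or $\beta\le6\sigma^2K/(L\Delta)$. Then there is an instance of the nonconvex class on which, with probability at least $1-\delta$, either $D^T\ge2K$ or the error is at least $cL\Delta/K$.*

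*Proof:* See Appendix C. ∎

### B. FBS-PE: Scheduling with Packet Errors

When uploads can fail, the AP must weigh a small, likely gain against a large, unlikely one. FBS-PE takes a parameter $\delta\in(0,1)$ and changes only Step 3. For a set $A$ of unfinished devices, let $\hat A$ be the random subset whose uploads would succeed, and define

$$f(A)=\mathbb E\Big[\max_{u\in\hat A}y_u\Big]+\min\Big\{1,\sum_{u\in A}p_u^t\min\{y_u,1\}\Big\}.$$

This function is monotone and submodular, vanishes on the empty set, and can be evaluated by sorting. The AP forms two candidate sets of at most $W$ devices.

- $A_1$ is built by repeatedly adding the unfinished device with the largest marginal value. By [14], $f(A_1)\ge(1-1/e)\max_{|A|\le W}f(A)$.
- $A_2$ consists of the finished devices with the largest $p_u^t$. Let $P$ be the probability that at least one of their uploads succeeds.

The AP schedules $A_2$ if $P>\delta f(A_1)/(20N)$, and $A_1$ otherwise. This takes time polynomial in $U$.

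**Theorem 2.** *Fix a class, $\varepsilon\le\varepsilon_0$, any network, a horizon $T$, and $\delta\in(0,1)$. Conditional on finishing by round $T$, FBS-PE has expected error at most $\varepsilon$. For every scheme with horizon $T$, there is an instance on which*

$$\mathbb P[\text{the scheme's error is below }\varepsilon']\le\mathbb P[\text{FBS-PE finishes by round }T]+2\delta .$$

*For convex losses $\varepsilon'=c\delta^4\varepsilon$, and for nonconvex losses $\varepsilon'=c\delta^2\varepsilon$; in both cases the instance belongs to the same class. For strongly convex losses $\varepsilon'=c\delta^2\varepsilon/I$, and the instance belongs to the class with $L$ replaced by $CLI^2/\delta^4$.*

*Proof:* See Appendix D. ∎

## V. Training Time in Stationary Networks

### A. Optimal Training Time

Suppose that $p_u^t=1$ and $m_u^t=\theta_u$ for integers $\theta_1\ge\dots\ge\theta_U\ge1$. Define

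$$k(b)=\min\Big\{k\in\{1,2,\dots\}:\ k\sum_{u\le\min\{U,Wk\}}\theta_u\ge b\Big\},\qquad \tau(b)=\min\{b/\theta_1,\ k(b)\}.$$

Up to constants, $\tau(b)$ is the time needed for one batch, either on the fastest device or through the uplink. Let $T^*(\varepsilon)$ be the least horizon at which some scheme has expected error at most $\varepsilon$ on the whole class.

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0/C$, and let $\kappa\ge C$ in the strongly convex case, for a sufficiently large universal $C$. In the network above, both $T^*(\varepsilon)$ and the finishing time of FBS are within universal constant factors of*

$$1+\sum_{j=0}^{N-1}\tau(b_j).\tag{5}$$

*Proof:* See Appendix E. ∎

With unit rates, $\tau(b)=\lceil\max\{\sqrt{b/W},\,b/U\}\rceil$, and summing gives Table III.

**Table III. Order of $T^*(\varepsilon)$ with one sample per device and round**

| Class | Order of $T^*(\varepsilon)$ |
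|---|---|
| Strongly convex | $\sqrt\kappa\log\dfrac{\mu B^2}{\varepsilon}+\dfrac{\kappa^{1/4}\sigma}{\sqrt{W\mu\varepsilon}}+\dfrac{\sigma^2}{U\mu\varepsilon}$ |
| Convex | $\sqrt{\dfrac{LB^2}{\varepsilon}}+\dfrac{\sigma L^{1/4}B^{3/2}}{\sqrt W\,\varepsilon^{5/4}}+\dfrac{\sigma^2B^2}{U\varepsilon^2}$ |
| Nonconvex | $\dfrac{L\Delta}{\varepsilon}+\dfrac{\sigma L\Delta}{\sqrt W\,\varepsilon^{3/2}}+\dfrac{\sigma^2L\Delta}{U\varepsilon^2}$ |

In each row, the first and last terms give the optimal time for the ideal network with $W=U$. The middle term is the price of the shared uplink. It increases the time by at most a factor $O(\sqrt{U/W})$. For convex and nonconvex losses, this factor is attained when the batch size is of order $U$. The factor is constant when the batch size is $O(W)$ or $\Omega(U^2/W)$.

**Remark 1.** Taking $W=U$ and $\theta_u=\theta$ gives the intermittent communication model of [5], with $\tau(b)=\min\{b/\theta,\lceil b/(U\theta)\rceil\}$. Under the conditions of Theorem 3, expression (5) therefore gives its strongly convex round complexity up to constants. Only a weaker lower bound is given in [5, Corollary 1].

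### B. Scheduling by Total Backlog

With reliable links and deterministic arrivals, the greedy rule of [1] serves the devices with the most undelivered samples. We show that no learner can make this rule order-optimal.

Let $W=1$. Take $k$ fast devices of rate $k^2$ and $k^6$ slow devices of rate 1. Choose the convex class and $\varepsilon$ so that $N=b_j=k^4$, and let $T=\lfloor k^6/2\rfloor$.

In each round $t\le T$, some slow device has never been served and has backlog $t$. If a fast device is served in consecutive service rounds $t'<t$, then $k^2(t-t')\ge t$, so $t\ge e^{1/k^2}t'$. Hence there are at most $k(1+k^2\ln T)$ fast uploads by round $T$.

Now consider the network in which only the device chosen by this rule is connected, and run FBS on it. Local steps take at least $k^2$ rounds each on average. An AP step that uses no fast upload also takes at least $k^2$ rounds, because $r$ rounds deliver at most $r^2$ fresh slow samples. Tracing the AP's state backward, as in Appendix E, gives

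$$J^T\le T/k^2+k(1+k^2\ln T)<N$$

for large $k$. By Theorem 1, every learner using the backlog rule has expected error at least $3\varepsilon/(4C)$ after $T$ rounds on some instance.

In the original network $\tau(k^4)\le k$, so FBS reaches $\varepsilon/(2C)$ in $O(k^5)$ rounds. The backlog rule is therefore slower by a factor $\Omega(k)=\Omega(U^{1/6})$.

## VI. Conclusion and Future Work

We studied transmission scheduling for asynchronous FL with the learning error as the objective. With known outages, scheduling by fresh backlog is optimal up to universal constants in the sense of Theorem 1, on every arrival and channel sequence. Foresight, access to the gradients, and the reuse of stale updates can improve only those constants. We also treated packet errors and obtained explicit training times for stationary networks.

Our lower bounds are worst-case statements in high dimension. They assume that each sample is used once, and the algorithms need the constants of the class. Removing these restrictions and allowing different data distributions across devices are natural next steps. We have not determined whether the logarithmic factors in Theorem 2 are necessary.

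## Appendix A: Proof of Lemma 1

Let $a_j=(j+1)/(2L)$ and $A_j=j(j+1)/(4L)$. Accelerated SGD keeps a pair $(x,z)$, both initially equal to the starting point. Step $j$ queries $y=(A_jx+a_jz)/A_{j+1}$, obtains a batch mean $\bar g$ of at least $b$ gradients, and sets

$$x\leftarrow y-\bar g/L,\qquad z\leftarrow z-a_j\bar g .$$

Convexity and smoothness give

$$A_{j+1}l(y)-A_jl(x)-a_jl(w^*)\le a_j\langle\nabla l(y),z-w^*\rangle,$$

$$\mathbb E\,l(y-\bar g/L)\le l(y)-\frac{\|\nabla l(y)\|^2}{2L}+\frac{\sigma^2}{2Lb}.\tag{6}$$

Since $a_j^2\le A_{j+1}/L$, the potential $A_j(l(x)-l(w^*))+\frac12\|z-w^*\|^2$ grows in expectation by at most $A_{j+1}\sigma^2/(Lb)$ in step $j$. If the initial mean squared distance to $w^*$ is at most $R^2$, the expected error after $n$ steps is therefore at most

$$2LR^2/n^2+n\sigma^2/(Lb).$$

For the convex class, this is at most $3LB^2/N^2\le\varepsilon$.

For the strongly convex class, stage $i=0,\dots,I-1$ starts with $R^2=4^{-i}B^2$ and ends with expected error at most $\mu R^2/8$. The mean squared distance thus falls to $R^2/4$, and the final error is at most $\mu B^24^{-I}/2\le\varepsilon$.

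For the nonconvex class, use step size $1/L$ and output the iterate whose index was drawn uniformly from $\{0,\dots,N-1\}$ in advance. That iterate is carried in the state. Summing (6) bounds the expected error by $2L\Delta/N+\sigma^2/b\le\varepsilon$. ∎

## Appendix B: Proof of Lemma 2

Counters and accumulators refer to our run. Predecessors, levels and the sets $\mathcal S^t$ refer to the rival. We first assume the hypothesis of (a).

**The excess.** We define an excess $X^t$ and a tally $R^t$, both initially zero. Let

$$G^t=\max\Big\{0,\ \max_{u\in\mathcal D^t}j_u-J^t\Big\},$$

where $j_u$ and $n_u$ are read in Step 3 of round $t$.

- If $J^t>J^{t-1}$ or $G^t>0$, add $2G^t$ to the excess and reset the tally to zero.
- Otherwise, add $\sum_{u\in\mathcal D^t}n_u$ to the tally. If the tally is now at least $b_{J^t}$, add one to the excess and reset the tally to zero.

An *epoch* ends whenever $J$ or $X$ increases. Put $\Lambda^t=2J^t+X^t$. We will show that $D^t\le\Lambda^t$.

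Consider a sample that our run evaluates in round $t$ with device counter $j$. Call it *current*, of rank $2j$, if $j=J^{t-1}$. Call it *early*, of rank $2j-1$, if $j>J^{t-1}$. We prove by induction on the order of evaluation that

$$\operatorname{lev}(v)\le\operatorname{rank}(v)+X^{t-1}\quad\text{for each } v \text{ evaluated in round } t.\tag{7}$$

**Samples held by the rival.** Suppose that (7) holds through round $t$, and write $J=J^t$. Let $v\in\mathcal S^t$ have counter $j$ and first reach the rival in round $r$.

If $j>J^r$, then $v$ is early and $j\le J^r+G^r$. Hence

$$\operatorname{lev}(v)\le2(J^r+G^r)-1+X^{r-1}<\Lambda^t .$$

If $j\le J^r$, then (7) gives $\operatorname{lev}(v)\le\Lambda^t$. Equality requires $v$ to be a current sample of the epoch that is still in progress after round $t$.

In that case, round $r$ did not end the epoch, so the device of $v$ was not ahead in round $r$. Thus $v$ had either been uploaded in our run or was in its device's accumulator. At most $n_0\le b_J-1$ samples are of the first kind. At most $R^t\le b_J-1$ are of the second.

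So at most $2(b_J-1)$ samples in $\mathcal S^t$ have level $\Lambda^t$, and none has a higher level. By (3), $D^t\le\Lambda^t$.

**New samples.** Let $v$ be evaluated in round $t+1$ at device $u$.

Suppose that $v$ is current. An earlier sample of $u$ has level at most $\Lambda^t$, with equality only if it is a current sample of this epoch. Such a sample is either among the uploaded ones counted above or among the at most $b_J-1$ in the accumulator of $u$. Hence at most $3(b_J-1)$ predecessors of $v$ have level at least $\Lambda^t$. By (3), $\operatorname{lev}(v)\le\Lambda^t$, which is (7).

Suppose that $v$ is early with counter $j$, and put $i=2j-1+X^t>\Lambda^t$. The samples in $\mathcal S^t$, and those of $u$ with smaller counters, have level below $i$. The earlier samples of $u$ with counter $j$ are all still in its accumulator, so there are at most $b_j-1$ of them. By (3), $\operatorname{lev}(v)\le i$. This completes the induction.

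**Part (a).** We have $G^t\le\max_{u\in\mathcal D^t}y_u$. Each unit increase of the excess concludes a separate run of rounds over which $\min\{1,\sum_{u\in\mathcal D^t}y_u\}$ sums to at least one. Hence $X^T\le2\sum_t\Psi^t(\mathcal D^t)$.

**Part (b).** FBS serves a connected device with the largest counter. Therefore no finished device is connected by round $T$, and $G^t=0$ always. In a round in which $J$ does not change, no connected device is ahead, and FBS uploads at least $\sum_{u\in\mathcal D^t}n_u$ samples. The tally thus never exceeds $n_0<b_J$, and $X^T=0$. ∎

## Appendix C: Proof of Lemma 3

### 1) Hiding blocks of directions

Take at least $2K$ disjoint blocks of indices $\mathcal B_0,\mathcal B_1,\dots$ with $|\mathcal B_i|=2\beta_i$, and an orthonormal frame $(e_k)$ in $\mathbb R^d$ indexed by their finite union. For a tolerance $\eta>0$, call $w$ *$i$-blind* if

$$|\langle w,e_k\rangle|\le\eta\|w\|\tag{8}$$

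holds for at least $\beta_i$ indices in $\mathcal B_i$ and for all indices in later blocks.

Both of our losses have gradients of the form

$$\nabla l(w)=\nu w+\sum_k\lambda_k(w)v_k(w).\tag{9}$$

Here $\nu$ is a constant, $\lambda_k\ge0$, and $v_k(w)$ depends on the frame only through $e_k$. The quantities $\lambda_k$ and $\|v_k\|$ are bounded uniformly in $w$, $d$ and the frame. We will also verify the following *gate property*: at an $i$-blind point with $i<2K$, the vector $\lambda(w)$ vanishes on all later blocks.

The oracle replaces $\lambda(w)$ in (9) by a random vector $\hat\lambda$, formed in two steps.

1. Let $i$ be the last block on which $\lambda(w)$ is nonzero, if there is one. If $\beta_i\ge2$, move the entire mass of this block to one of its indices, chosen with probability proportional to $\lambda_k$.
2. Round every coordinate, randomly and without bias, to an adjacent point of a fine grid containing zero.

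The oracle is unbiased. The vector $\hat\lambda$ takes finitely many values, and its support lies in that of $\lambda$. For a fine enough grid, the noise has norm at most

$$\frac\sigma4+2\sup_{w,\ i:\,\beta_i\ge2}\Big(\sum_{k\in\mathcal B_i}\lambda_k(w)\Big)\max_{k\in\mathcal B_i}\|v_k(w)\|.\tag{10}$$

We say that an answer *names* the indices in the support of $\hat\lambda$.

**Claim.** *For large $d$ there is a frame such that, with probability at least $1-\delta$, either $D^T\ge2K$ or the output is $D^T$-blind.*

Draw the frame uniformly at random. Fix a value of the control information and an arbitrary value of $\hat\lambda$ for every sample. Together with the seed, these choices define a formal run of the learner. By induction along the predecessor relation, each query or output $w$ of this run depends on the frame only through the vectors named at its predecessors.

Given those vectors, any other $e_k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$, where $n$ is the size of the frame. By the spherical cap bound [15, Lemma 2.2], (8) fails for $k$ with probability at most $2e^{-(d-n)\eta^2/2}$.

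The number of formal runs, queries and indices is bounded independently of $d$. For large $d$, a union bound shows that with probability at least $1-\delta$, (8) holds at every query and output of every formal run, for all indices not named at its predecessors. By averaging, some fixed frame has this property. The actual run is one of the formal runs, whatever the controller does.

On this event, suppose that $D^T<2K$. We show by induction that every sample in $\mathcal S^T$ of level $i$ is queried at an $i$-blind point. Predecessors of lower level name nothing in block $i$ or later, by the gate property. There are fewer than $\beta_i$ predecessors of level $i$. They name nothing in later blocks, and each names at most one index in block $i$ (if $\beta_i=1$, there is no such predecessor). So at least $\beta_i$ indices in block $i$, and all later indices, are unnamed, and the query is $i$-blind. The same argument applies to the output, which proves the claim.

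Below, $\varphi(w)=\sqrt{1+\alpha^2\|w\|^2}$. We choose $\alpha>0$ sufficiently small and then $\eta$ sufficiently small, both independently of $d$ and the frame. Note that $\|w\|\le\varphi(w)/\alpha$.

### 2) Proof of part (a)

Use the blocks $i=0,\dots,2K+2M-1$. Set $\beta_i=1$ for $i\ge2K$, which does not affect the event $D^T<2K$. Let $q=2^{-1/(2M)}$, so that $h_i=q^ih$ and $1-q\ge1/(4M)$. Put

$$L_0=64M^2\mu,\qquad \Gamma_i=8M\mu h_i,\qquad u_k(w)=h_i\varphi(w)-\sqrt{\beta_i}\,\langle w,e_k\rangle\quad(k\in\mathcal B_i).$$

Let $\mathcal C$ be the set of vectors $\lambda\ge0$ whose total mass on blocks $i,i+1,\dots$ is at most $\Gamma_i$, for every $i$. These nested caps make the gradient small on late blocks wherever the learner queries. Define

$$l(w)=\frac\mu2\|w\|^2+\max_{\lambda\in\mathcal C}\ \sum_i\sum_{k\in\mathcal B_i}\Big(\lambda_ku_k(w)-\frac{\beta_i\lambda_k^2}{2L_0}\Big).\tag{11}$$

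*Regularity and noise.* Each $u_k$ is convex, so $l$ is $\mu$-strongly convex. Its gradient has the form (9), with $\nu=\mu$, $v_k=\nabla u_k$, and $\lambda(w)$ the unique maximizer in (11).

As a function of the vector $(u_k/\sqrt{\beta_i})_k$, the maximum has a bounded, $L_0$-Lipschitz gradient. The map from $w$ to this vector is $(1+O(\alpha))$-Lipschitz, and its Jacobian is $O(\alpha^2)$-Lipschitz. Hence $l$ is $66M^2\mu$-smooth for small $\alpha$.

Condition (4) says that $\Gamma_i\sqrt{\beta_i}\le\sigma/3$ when $\beta_i\ge2$. Since $\|v_k\|\le\sqrt{\beta_i}+\alpha h$, the bound (10) is at most $\sigma$ for small $\alpha$.

*Gate property.* Let $w$ be $i$-blind. Let $k\in\mathcal B_i$ satisfy (8), and let $k'$ lie in a later block. For small $\eta$,

$$u_k(w)-u_{k'}(w)\ge\tfrac12\varphi(w)(1-q)h_i\ge h_i/(8M).$$

Suppose that $\lambda_{k'}>0$. Moving mass from $k'$ to $k$ preserves membership in $\mathcal C$, so optimality gives

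$$\beta_i\lambda_k/L_0>u_k(w)-u_{k'}(w)\ge h_i/(8M).$$

Thus $\lambda_k>\Gamma_i/\beta_i$ for at least $\beta_i$ indices in $\mathcal B_i$, contradicting the cap $\Gamma_i$.

*The minimizer.* First take $\alpha=0$, and let $\vartheta=L_0/(L_0+\mu)\ge64/65$. Consider

$$w^\circ=\sum_i\sum_{k\in\mathcal B_i}\frac{\vartheta h_i}{\sqrt{\beta_i}}\,e_k .$$

At this point the unconstrained maximizer in (11) is $\lambda_k=\mu\vartheta h_i/\beta_i$. It lies in $\mathcal C$ because $\sum_{i'\ge i}2\mu h_{i'}\le\Gamma_i$, and it makes the gradient vanish. So $w^\circ$ is the minimizer, and $\|w^\circ\|^2\le2\sum_ih_i^2\le8Mh^2$.

For $\alpha>0$, the loss increases by an amount between $0$ and $\Gamma_0h(\varphi(w)-1)$. Strong convexity then gives

$$\tfrac\mu2\|w^*-w^\circ\|^2\le\Gamma_0h\big(\varphi(w^\circ)-1\big),$$

which tends to zero with $\alpha$. In particular, $\|w^*\|\le3\sqrt Mh$ for small $\alpha$.

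*The error.* Let $\varrho=\sqrt M\,h\,2^{-K/M}$. The projection of $w^\circ$ onto the last $2M$ blocks has squared norm at least $2M\cdot2\vartheta^2h_{2K}^2/4=\vartheta^2\varrho^2$.

Let $w$ be $i$-blind with $i<2K$. If $\|w\|\ge4\sqrt Mh$, then $\|w-w^*\|\ge\varrho$. Otherwise the projection of $w$ onto those blocks tends to zero with $\eta$. In both cases $\|w-w^*\|\ge\varrho/2$ for small $\alpha$ and $\eta$, so the error is at least $\mu\varrho^2/8$. The claim now gives (a).

### 3) Proof of part (b)

Use $2K$ blocks of size $m=2\beta$. Let $s(x)=1/(1+e^{3-x})$. Let $r$ vanish on $[-1,\infty)$ and satisfy $r'(x)=-\min\{1,-1-x\}$ for $x<-1$. Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,5/8]$ and 1 on $[3/4,\infty)$. Define

$$x_k(w)=\frac{\sqrt m\,\langle w,e_k\rangle}{\varphi(w)},\qquad z_i=\frac1m\sum_{k\in\mathcal B_i}s(x_k),$$

with $z_{-1}=1$ and $z_{2K}=0$. For a small universal $\nu>0$, let

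$$l_0(w)=\frac\nu2\|w\|^2+\sum_{i=0}^{2K-1}\Big(-\psi(z_{i-1})z_i+\frac1m\sum_{k\in\mathcal B_i}r(x_k)\Big).$$

Then $l_0(0)-\inf l_0\le2K$. The gradient has the form (9), with $v_k=-\nabla x_k$ and

$$m\lambda_k=\big(\psi(z_{i-1})+\psi'(z_i)z_{i+1}\big)s'(x_k)-r'(x_k)\in[0,C]\qquad(k\in\mathcal B_i).$$

*Regularity.* In the variables $x_k/\sqrt m$, each $z_i$ has gradient and Hessian bounded by universal constants, and the terms in $r$ have a 1-Lipschitz gradient. Each summand involves only two adjacent blocks. The sum is therefore $C$-smooth in these variables, with gradient norm at most $C\sqrt K$.

The map $w\mapsto w/\varphi(w)$ has a symmetric Jacobian $Q(w)$ of norm at most one, which is $O(\alpha)$-Lipschitz. Thus $l_0$ is $C_0$-smooth for a universal $C_0$ when $\alpha$ is small, and $\|v_k\|\le\sqrt m$.

*Gate property.* For small $\eta$, (8) implies $|x_k|\le1$, hence $s(x_k)\le1/4$ and $r'(x_k)=0$. At an $i$-blind point, $z_i\le5/8$ and all later $z_{i'}$ are at most $1/4$. So $\lambda$ vanishes on the later blocks.

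*The error.* At such a point, let $i^*$ be the first index with $z_{i^*}<3/4$, so that $\psi(z_{i^*-1})=1$. Since $s(5)>7/8$, the set $\mathcal E=\{k\in\mathcal B_{i^*}:x_k\le5\}$ has at least $m/7$ elements. For $k\in\mathcal E$,

$$m\lambda_k\ge s'(x_k)-r'(x_k)\ge7c_0,\qquad\text{where } 7c_0=\min_{[-2,5]}s' .$$

Put $e=m^{-1/2}\sum_{k\in\mathcal E}e_k$ and $G=\sqrt m\sum_k\lambda_ke_k$. Then $\nabla l_0=\nu w-QG$, and

$$\|e\|\le1,\qquad \langle G,e\rangle\ge c_0,\qquad \|G\|\le C\sqrt K,\qquad \langle w,e\rangle\le5\varphi(w).$$

Take $\nu=c_0/40$. If $\|w\|\ge(C\sqrt K+1)/\nu$, then $\|\nabla l_0\|\ge1$. Otherwise, for small $\alpha$, we have $\varphi(w)\le2$ and $\|QG-G\|\le c_0/4$, which gives $\langle\nabla l_0,e\rangle\le-c_0/2$. In both cases $\|\nabla l_0\|\ge c_0/2$.

*Scaling.* Let $l(w)=(a^2C_0/L)\,l_0\big(Lw/(aC_0)\big)$ with $a^2=cL\Delta/K$. Blindness is invariant under this scaling. The loss is $L$-smooth, and $l(0)-\inf l\le\Delta$ for small $c$.

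The second term of (10) is absent if $\beta=1$. Otherwise it is at most $Ca\sqrt\beta$, which is at most $\sigma/2$ for small $c$. At blind points, $\|\nabla l\|^2\ge a^2c_0^2/4$. The claim now gives (b). ∎

## Appendix D: Proofs of Theorems 1 and 2

The upper bounds follow from Lemma 1, after conditioning on the upload outcomes. For the lower bounds, we use the fact that if $b=\lceil x\rceil$ and $3b-2\ge2$, then $3b-2\le6x$.

### 1) Convex and nonconvex instances

Let $K\ge N$, and take the constant profile $\beta=3b_0-2$, which satisfies (3).

For the convex class, apply Lemma 3(a) with $M=K$, $\mu=L/(66K^2)$ and $h=B/(3\sqrt K)$. Condition (4) holds because $\beta\ge2$ implies $\beta\le6\sigma^2K^3/(L^2B^2)$. For the nonconvex class, apply Lemma 3(b).

We obtain instances in the same classes on which, except with probability $\delta$, the event $D^T<2K$ forces the errors to be at least

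$$cLB^2/K^2\ge c'\varepsilon(N/K)^2\qquad\text{and}\qquad cL\Delta/K\ge c'\varepsilon N/K,\tag{12}$$

respectively, where $c'>0$ is universal.

### 2) Proof of Theorem 1

Suppose that FBS has not finished, and take $\beta_i=3b_{\min\{\lceil i/2\rceil,N-1\}}-2$. By Lemma 2(b), every scheme has $D^T<2N$. For convex and nonconvex losses, use (12) with $K=N$ and $\delta=1/4$.

For strongly convex losses, apply Lemma 3(a) with $M=H$, $K=N$, $\delta=1/4$ and $h=B/(3000\sqrt H)$. If $\beta_i\ge2$, then Table II gives

$$\beta_i\le\frac{96H\sigma^22^{(i+1)/H}}{L\mu B^2},\qquad\text{so}\qquad h_i^2\beta_i\le\frac{192H\sigma^2h^2}{L\mu B^2}.$$

Since $H^2\le81\kappa$ and $576\cdot192\cdot81<3000^2$, condition (4) holds. The instance is $66H^2\mu$-smooth, and $66H^2\mu\le CL$. The error is at least $c\mu B^24^{-I}\ge c\varepsilon/4$. ∎

### 3) Proof of Theorem 2

Take the constant profile $\beta=3b_{N-1}-2$ and $K=\lceil121N/\delta^2\rceil$. We first show that, for every scheme and every instance,

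$$\mathbb P[D^T\ge2K]\le\mathbb P[\text{FBS-PE finishes by round }T]+\delta.\tag{13}$$

*One round.* For independent $Y_u\in[0,1]$, the inequality $\min\{1,\sum Y_u\}\ge1-\prod(1-Y_u)$ and Jensen's inequality give

$$(1-1/e)\min\Big\{1,\sum\mathbb EY_u\Big\}\le\mathbb E\min\Big\{1,\sum Y_u\Big\}\le\min\Big\{1,\sum\mathbb EY_u\Big\}.$$

Write $f^t$ and $P^t$ for $f(A_1)$ and $P$ in round $t$. Conditional on the past, every set $A$ of at most $W$ unfinished devices therefore satisfies

$$\mathbb E\,\Psi^t(\hat A)\le2f^t\le4\,\mathbb E\,\Psi^t(\hat A_1).\tag{14}$$

*Coupling.* Run the two systems together, until round $T$ or until FBS-PE finishes. Call a round type 1 or type 2 according as FBS-PE schedules $A_1$ or $A_2$.

In any round, the rival receives an upload from a finished device with conditional probability at most $P^t$. In type-2 rounds, we couple the outcomes so that FBS-PE finishes whenever this happens. Both systems keep their marginal laws.

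*Type-1 rounds.* The values of $\Psi^t$ on our own successful uploads sum to at most $5N$ over these rounds. Indeed, a round that increases $J$ by $a\ge1$ contributes at most $a+2\le3a$. For each of the $N$ possible values of $J$, the rounds without an increase contribute less than 2 in total.

By (14), $\mathbb E\sum_{\text{type 1}}f^t\le10N$. The scheduling rule then gives $\mathbb E\sum_{\text{type 1}}P^t\le\delta/2$. So the rival receives an upload from a finished device in a type-1 round with probability at most $\delta/2$.

*Type-2 rounds.* FBS-PE finishes at most once, so $\mathbb E\sum_{\text{type 2}}P^t\le1$. The scheduling rule gives $\mathbb E\sum_{\text{type 2}}f^t\le20N/\delta$.

*Combining the bounds.* Let $Z$ be the sum over rounds of $\Psi^t$ applied to the unfinished devices in $\mathcal D^t$. By (14), $\mathbb EZ\le60N/\delta$. Hence $Z<120N/\delta^2$ except with probability $\delta/2$.

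Outside these two exceptional events, if FBS-PE has not finished, Lemma 2(a) gives $D^T\le2(N-1)+2Z<2K$. This proves (13).

For convex and nonconvex losses, (12) and (13) complete the proof.

For strongly convex losses, apply Lemma 3(a) with $M=K$ and $h^2=cH\varepsilon/(\mu K^2)$. If $\beta\ge2$, then $\beta\le96H\sigma^2/(L\varepsilon)$. Since $H^2\le81\kappa$, condition (4) holds for small $c$. We also have $3\sqrt Kh\le B$, because $\varepsilon\le\mu B^2$ and $H\le K$.

The smoothness constant is $66K^2\mu\le CLI^2/\delta^4$. The error bound is $\mu Kh^2/32=cH\varepsilon/(32K)$, which is at least a universal multiple of $\delta^2\varepsilon/I$. Combining this with (13) proves the theorem. ∎

## Appendix E: Proof of Theorem 3

The function $\tau$ is nondecreasing, and $\tau(ab)\le a\tau(b)$ for every positive integer $a$. Let $T_F$ be the finishing time of FBS.

**Lower bound on $T_F$.** Trace the final state backward through the states held by the AP. This divides its history into disjoint intervals of rounds of two kinds.

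- The AP takes step $j$ itself, $r$ rounds after obtaining its state. The batch arrived during these $r$ rounds, at no more than $Wr$ devices. Hence $r\ge k(b_j)$.
- A device copies an AP state, takes some steps alone, and uploads the result. The interval has length at least $\sum b_j/\theta_1$, summed over those steps.

Therefore $T_F\ge\max\{1,\sum_j\tau(b_j)\}$.

**Upper bound on $T_F$.** Take $\beta_i=3b_{\lceil i/2\rceil}-2$ for $i\le2N-2$, and keep the last value afterward. By Lemma 2(b), FBS has finished once any schedule reaches depth $2N-1$. We construct such a schedule.

First serve device 1 until all levels with $\beta_i\le\theta_1$ have been passed. Its samples form a chain, so this takes at most $1+\sum\beta_i/\theta_1$ rounds. For these levels, $\tau(\beta_i)=\beta_i/\theta_1$.

For each remaining level $i$, wait $k=k(\beta_i)$ rounds, and then serve the $\min\{U,Wk\}$ fastest devices during the next $k$ rounds. This delivers at least $\beta_i$ samples of level at least $i$, so the depth becomes at least $i+1$. Since $\beta_i>\theta_1$, we have $k\le\lceil\beta_i/\theta_1\rceil$ and hence $k\le2\tau(\beta_i)$. In total,

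$$T_F\le1+4\sum_{i=0}^{2N-2}\tau(\beta_i)\le1+24\sum_{j=0}^{N-1}\tau(b_j).$$

**The optimal time.** Clearly $T^*(\varepsilon)\le T_F$. Let $C_1$ be the constant of Theorem 1. By that theorem, $T^*(\varepsilon)$ is at least the finishing time of FBS tuned to the target $2C_1\varepsilon$, with $L$ replaced by $L/C_1$ in the strongly convex case. The hypotheses of Theorem 3 make these parameters admissible.

For convex and nonconvex losses, this change alters $N$ and $b_j$ by constant factors. For strongly convex losses, it alters $H$ and the batch size of each stage by constant factors, and it removes a bounded number of final stages while leaving at least one. The value of $\tau$ grows by at most a factor of four from one stage to the next. In all three cases, (5) changes by at most a constant factor. ∎

## References

[1] H.-S. Lee and J.-W. Lee, "Adaptive transmission scheduling in wireless networks for asynchronous federated learning," arXiv:2103.01422, 2021.

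[2] C.-H. Hu, Z. Chen, and E. G. Larsson, "Scheduling and aggregation design for asynchronous federated learning over wireless networks," arXiv:2212.07356, 2022.

[3] C.-H. Hu, Z. Chen, and E. G. Larsson, "Energy-efficient federated edge learning with streaming data: A Lyapunov optimization approach," arXiv:2405.12046, 2024.

[4] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[5] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021, arXiv:2102.01583.

[6] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[7] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

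[8] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[9] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. STOC*, 1990.

[10] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, no. 1, pp. 1–14, 2015.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[13] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

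[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[15] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.
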